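# The sample cost of unbiasedness in identity testing, for Mallows model and beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many samples an identity test loses by being exactly *unbiased*. Let $n$ be the optimal sample size at error probability $\delta\le 1/4$, and let $L=\log(1/\delta)$. First we show that $4n$ samples always suffice for an unbiased test, and that the factor 4 is attained. Next we consider the Uniformly Most Powerful Unbiased (UMPU) test, which has been claimed to be sample-optimal. It is not: for the spread parameter of Mallows model at $\delta=0.05$, it can need about 59% more samples than the optimum. However, in every one-parameter exponential family it needs at most $n+3+O(n\log L/L)$ samples, and neither the constant 3 nor the order of the last term can be improved. Finally we treat larger models. With $n+4+O(n\log(mL)/L)$ samples we obtain an exactly unbiased test for Mallows model on $m$ items with unknown central ranking. The same bound holds for arbitrary distributions on $m$ symbols.

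## 1 Introduction

Classical statistics selects a two-sided test by requiring it to be unbiased: no alternative may be rejected less often than the null hypothesis. Distribution testing instead minimizes the number of samples needed to detect all alternatives at distance more than $\varepsilon$, and ignores the closer ones.

Busa-Fekete, Fotakis, Szörényi and Zampetakis [1] brought the two requirements together for the ranking model of Mallows [14]. Their Proposition 4.1 asserts that a UMPU test is sample-optimal. For unknown central ranking, they argue that no unbiased test exists in general, and they settle for a small bias.

A UMPU test, however, is only compared with other unbiased tests. This raises the question: *how many additional samples does exact unbiasedness cost?* Write $n^*$ for the optimal sample size and $n^u$ for the optimal sample size of an unbiased test. Our results are the following.

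- For every simple null hypothesis and every set of alternatives, $n^u\le 4n^*$. The constant is best possible for every $\delta\le1/4$.
- The UMPU test is not sample-optimal. For Mallows model with known central ranking, it can need more than $(1+\log L/L)\,n^*$ samples, with $n^*$ arbitrarily large.
- This is the worst order of loss in any one-parameter exponential family: $n^u\le n^*+3+O(n^*\log L/L)$. The additive 3 is also necessary.
- With unknown central ranking, exactly unbiased tests exist, and $n^u\le n^*+4+O(n^*\log(mL)/L)$. The same holds for the model of all distributions on $m$ symbols.
- Whatever the domain size, unbiasedness does not move a sharp detection threshold.

Our main tool turns any test into one that a single block of samples cannot push into rejecting. It uses only slightly more data, and its analysis rests on the Loomis–Whitney inequality.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the factor 4. Sections 5 and 6 treat known and unknown central ranking, and Section 7 lists what remains open. Proofs are in the appendices.

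## 2 Related work

UMPU tests for exponential families are classical [12]. Lehmann [11] built unbiased nonparametric tests from an event whose probability is a constant plus a square, followed by a binomial test. Theorem 4.1 and formula (2) below are in this spirit. For multinomial data, Pearson's test is unbiased when the null is uniform [3], but it can be badly biased otherwise [6]. McCormack [15] studies the smallest sample size at which a nontrivial unbiased multinomial test exists. That is a question of existence, whereas we ask for the power of the best unrestricted test.

The number of extra samples that one test needs to match another is its deficiency [8]. Kallenberg [9] bounds the deficiency of likelihood ratio tests in a fixed exponential family as the level tends to zero. Our bounds concern unbiased tests, hold at finite sample sizes, and are uniform in the null and in the set of alternatives.

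On the non-asymptotic side, the sample complexity of identity testing is known up to constants in the worst case [4] and instance by instance [16, 17]. Kipnis [10] discusses sharp constants, and [2] treats uniformity testing of rankings. These works do not require unbiasedness. By Theorem 4.1, their rates for simple nulls can also be achieved by exactly unbiased tests. Apart from the assertion in [1], we know of no earlier general comparison of $n^u$ with $n^*$.

## 3 Preliminaries and Notation

**Mallows model.** For $\phi\in[0,1]$ and $\pi\in S_m$, let $\mathcal M_{\phi,\pi}(\sigma)=\phi^{d_K(\sigma,\pi)}/Z(\phi)$, where $d_K$ is the Kendall distance. For fixed $\pi$ this is a one-parameter exponential family with sufficient statistic $d_K(\cdot,\pi)$. For $m=2$, the two central rankings together give all Bernoulli distributions.

**Tests.** Sample spaces are finite, logarithms are natural, $0<\delta\le1/4$ and $L=\log(1/\delta)$. A test $f:\mathcal X^n\to[0,1]$ gives the probability of rejection, and $\beta_f(Q)=\mathbb E_{Q^n}f$ is its power.

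A *problem* consists of a model $\mathcal R$, a null distribution $P\in\mathcal R$, and a nonempty set $\mathcal A\subset\mathcal R$ of alternatives that must be detected. The usual choice is $\mathcal A_\varepsilon=\{Q\in\mathcal R: d_{\rm TV}(Q,P)>\varepsilon\}$, but our upper bounds allow any $\mathcal A$.

We call $f$ a *$\delta$-test* if $\beta_f(P)\le\delta$ and $\beta_f\ge1-\delta$ on $\mathcal A$. It is *unbiased* if $\beta_f(P)\le\delta\le\beta_f(Q)$ for all $Q\in\mathcal R\setminus\{P\}$. Let $n^*(\delta)$ be the least sample size of a $\delta$-test, which we assume finite. Let $n^u(\delta)$ be the least sample size of an unbiased $\delta$-test.

If $\beta_f(P)<\delta$, we can mix $f$ with the test that always rejects so that $\beta_f(P)=\delta$. This only increases the power, and we call it *calibrating* $f$.

We use two published results.

**Fact 3.1** ([12, Section 4.2]) *Let $\mathcal R$ be a one-parameter exponential family, let $P$ have an interior parameter, and let $T$ be the sum of the sufficient statistics of the samples. Every unbiased test $g$ satisfies*

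$$\mathbb E_P\,g=\delta,\qquad \mathbb E_P[gT]=\delta\,\mathbb E_PT.\tag{1}$$

*There is an unbiased test, the UMPU test, that maximizes the power at every alternative among all tests satisfying (1).*

In such a family, $n^u$ is therefore the sample size needed by the UMPU test. We always mean this test; the thresholds displayed in [1, Theorem 5.1] are set through tail probabilities rather than through (1).

**Fact 3.2** (Loomis–Whitney inequality [13, 5]) *Let $W_1,\dots,W_k$ be independent, with $k\ge2$. For each $j$, let the event $A_j$ be determined by the variables other than $W_j$. Then $\mathbb P(\bigcap_jA_j)^{k-1}\le\prod_j\mathbb P(A_j)$.*

## 4 Unbiased non-asymptotic tests

Let $e,e'\in\{0,1\}$ be the outcomes of two independent runs of a calibrated test $f$. Reject with probability

$$g=\delta+\frac{(e-\delta)(e'-\delta)}{1-\delta}\in\Big\{0,\ \frac{\delta}{1-\delta},\ 1\Big\}.\tag{2}$$

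The power is $\delta+(\beta_f(Q)-\delta)^2/(1-\delta)$, so $g$ is unbiased against every distribution. Since $g=1$ when $e=e'=1$, the type II error at most doubles. If the error may not grow at all, the exact worst case is as follows.

**Theorem 4.1** *Every problem satisfies $n^u\le4n^*$. For every $\delta\le1/4$, equality holds for a problem in which $\mathcal R$ consists of the Mallows models on two items and $\mathcal A=\mathcal A_\varepsilon$.*

Appendix A contains the proof. The test constructed there is unbiased against all distributions on $\mathcal X$.

**Remark 1** *(Unknown central ranking.)* In particular, powerful unbiased tests exist when the central ranking of the alternative is unknown. The contrary argument in [1, Remark 4] assumes that such a test must accept wherever the UMPU test for known central ranking accepts. Unbiasedness does not force this.

**Remark 2** *(Composite nulls.)* The upper bound only needs $\beta_f$ to be constant on the null hypothesis. It therefore covers the null $\{\mathcal M_{\phi_0,\pi}:\pi\in S_m\}$ whenever $\mathcal A$ is invariant under relabelling the items: relabel at random before each run of $f$.

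Some such condition is necessary. For known $\pi_0$ and the null $\{\mathcal M_{\phi_0/j,\pi_0}:j\ge1\}$ with $0<\phi_0<1$, the power of an unbiased test is a rational function of $\phi$ that equals $\delta$ infinitely often. It is then constant, and no sample size suffices.

## 5 The UMPU test with known central ranking

### 5.1 The UMPU test is not sample-optimal

The factor 4 is attained at $n^*=1$, so it might look like a rounding effect. We now show that a loss persists at large sample sizes. Define $\mu_1,\mu_2>0$ by

$$e^{-\mu_1}=(1+\mu_2)e^{-\mu_2}=\frac{\delta}{1-\delta}.$$

**Theorem 5.1** *Fix $m\ge2$ and $1<\rho<\mu_2/\mu_1$, and let $\mathcal R=\{\mathcal M_{\phi,\pi_0}:\phi\in[0,1]\}$. For every sufficiently large $n$ there are $\phi_0\in(0,1)$ and $\varepsilon>0$ such that testing $\mathcal M_{\phi_0,\pi_0}$ against $\mathcal A_\varepsilon$ has $n^*\le n$ and $n^u>\rho n$.*

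See Appendix B for the proof. When $\phi_0$ is small, an optimal test rejects at the first inversion it sees, while an unbiased test has to wait for the second.

At $\delta=0.05$ we have $\mu_2/\mu_1\approx1.59$. In general, $\mu_2=\mu_1+\log(1+\mu_2)$ and $\mu_1\le L$, so

$$\frac{\mu_2}{\mu_1}>1+\frac{\log(1+\mu_1)}{\mu_1}\ge1+\frac{\log(1+L)}{L}.$$

Thus the UMPU test on $\lfloor\rho n\rfloor$ samples lacks the required power at some alternative farther than $\varepsilon$, although $n$ samples suffice for all such alternatives. This disproves [1, Proposition 4.1] as stated.

There is also an additive loss, proved in Appendix A.

**Proposition 5.2** *For every odd $n$ and all sufficiently small $\delta$, some problem on the Mallows models with two items has $n^*\le n$ and $n^u\ge n+3$.*

### 5.2 A matching upper bound

**Theorem 5.3** *In every one-parameter exponential family with an interior null, and for every $\mathcal A$, the sample size of the UMPU test satisfies*

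$$n^u\le n^*+3+30\,\frac{\log(8L^4)}{L}\,n^*.$$

Together with Theorem 5.1, this shows that the worst ratio $n^u/n^*$ at large sample sizes is

$$1+\Theta\Big(\frac{\log\log(1/\delta)}{\log(1/\delta)}\Big).$$

If $n^*<L/(30\log(8L^4))$, then three extra samples suffice. By Proposition 5.2, two do not.

To prove the theorem, we would like to subtract from an optimal test its Hájek projection [7]. That would make the derivative of the power vanish at $P$. The result need not lie in $[0,1]$, because one rare observation may decide the test. Algorithm 1 removes this obstacle.

> **Algorithm 1** Stabilizing a test
>
> 1. **Input:** a $\delta$-test $f$ on $n$ samples, $r\in\{0,1,2\}$, and $D\ge1$.
> 2. Set $\Lambda=\log(8DL^4)$, $\ \ell=\lfloor L/\Lambda\rfloor-4$, $\ b=\lceil n/\ell\rceil$ and $k=\lceil n/b\rceil+r+2$.
> 3. Draw blocks $Y_1,\dots,Y_k$ of $b$ samples each.
> 4. For each $S\subset[k]$ of size $r+2$, let $f_S\in\{0,1\}$ be the outcome of $f$ on the first $n$ samples outside the blocks in $S$.
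> 5. Reject if there is a $j$ such that $f_S=1$ for all $S\ni j$.

If $f$ is randomized, we attach an independent uniform seed to each block, and $f_S$ uses the seed of the first block outside $S$. Let $h(Y_1,\dots,Y_k)$ be the rejection probability of the algorithm.

**Lemma 5.4** *If $L\ge10\Lambda$, then Algorithm 1 uses at most $n+r+2+10n\Lambda/L$ samples, and:*

1. *$\beta_h(Q)\ge1-\delta/2$ for all $Q\in\mathcal A$;*
2. *if at most $r$ blocks are fixed to arbitrary values and the others are drawn from $P$, the rejection probability is at most $\zeta=\delta/(8Dk^3)$.*

For $r\ge1$, let $h_i(y)$ be the rejection probability when $Y_i=y$ and the other blocks are drawn from $P$. The Hájek projection of $h$ is

$$\hat h=\sum_{i=1}^kh_i(Y_i)-(k-1)\beta_h(P).$$

Our test is

$$g=\delta+\Big(1-\frac{5\delta}{4}\Big)(h-\hat h)+\frac{\delta}{8}\,\kappa(Y_1,Y_2),\tag{3}$$

where $|\kappa|\le1$ and $\mathbb E_P\kappa=0$. Theorem 5.3 uses $r=1$ and $\kappa=0$. Both the lemma and the theorem are proved in Appendix C.

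## 6 Unbiased tests with unknown central ranking

### 6.1 High-confidence case

Outside one-parameter families, we can no longer pass from a vanishing derivative to unbiasedness through Fact 3.1. Instead we take $r=2$ and show that the negative part of $\mathbb E_Q[h-\hat h]$ is at most a tiny multiple of $d_{\rm TV}(Q^b,P^b)^2$. The kernel $\kappa$ in (3) pays for this.

Call $\mathcal R$ *$D$-detectable at $P$* if for every $b$ there is a function $\kappa:\mathcal X^b\times\mathcal X^b\to[-1,1]$ with $\mathbb E_P\kappa=0$ and

$$\mathbb E_Q\,\kappa(Y_1,Y_2)\ge d_{\rm TV}(Q^b,P^b)^2/D\qquad\text{for all }Q\in\mathcal R.$$

**Lemma 6.1** *At every $P$ in the model:*

1. *the set of all distributions on $K$ symbols is $K^2$-detectable;*
2. *the set $\{\mathcal M_{\phi,\pi}:\phi\in[0,1],\ \pi\in S_m\}$ is $25m^5$-detectable.*

**Theorem 6.2** *If $\mathcal R$ is $D$-detectable at $P$, with $D\ge1$, then for every $\mathcal A$,*

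$$n^u\le n^*+4+30\,\frac{\log(8DL^4)}{L}\,n^*.$$

Appendix D has both proofs. For Mallows model with unknown central ranking, the relative cost of unbiasedness therefore vanishes, apart from four samples, once $L/\log m\to\infty$. This is uniform in $\phi_0$ and $\varepsilon$. On $K$ symbols, the bound does not depend on how small the null probabilities are.

### 6.2 Bounds that do not depend on the model

**Theorem 6.3**

1. *Every problem satisfies $n^u\le2n^*+4+20n^*\log(8L^4)/L$.*
2. *For all $\delta\le1/4$ and $\eta>0$ there are $\delta'>0$ and $c<\infty$ such that every problem satisfies $n^u(\delta)\le(1+\eta)\,n^*(\delta')+c$.*

The proof is in Appendix E. Say that a sequence of problems has a *sharp threshold* if $n^*(\delta)\to\infty$ and $n^*(\delta')/n^*(\delta)\to1$ for all fixed $\delta,\delta'$. Part 2 gives $n^u(\delta)/n^*(\delta)\to1$ for every such sequence, however fast the domain grows.

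## 7 Conclusion and Future Work

Exact unbiasedness costs a factor of 4 in the worst case. For the UMPU test, the worst-case cost is three samples plus a fraction $\Theta(\log L/L)$ of the optimum, and Mallows models exhibit both terms.

Three points remain open.

- We have not determined the constant in front of $\log L/L$, nor whether the additive 4 in Theorem 6.2 can be lowered to 3.
- On unrestricted domains, we only know that the worst ratio $n^u/n^*$, as $n^*\to\infty$ and $\delta\to0$, lies between 1 and 2.
- Our constructions use exact null expectations, and we make no claim about their running time.

## References

[1] R. Busa-Fekete, D. Fotakis, B. Szörényi, and M. Zampetakis. Identity testing for Mallows model. *NeurIPS*, 2021.

[2] R. Busa-Fekete, D. Fotakis, and M. Zampetakis. Private and non-private uniformity testing for ranking data. *NeurIPS*, 2021.

[3] A. Cohen and H. B. Sackrowitz. Unbiasedness of the chi-square, likelihood ratio, and other goodness of fit tests for the equal cell case. *Ann. Statist.*, 3, 1975.

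[4] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Sample-optimal identity testing with high probability. *ICALP*, 2018.

[5] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1992.

[6] S. J. Haberman. A warning on the use of chi-squared statistics with frequency tables with small expected cell counts. *J. Amer. Statist. Assoc.*, 83, 1988.

[7] J. Hájek. Asymptotic normality of simple linear rank statistics under alternatives. *Ann. Math. Statist.*, 39, 1968.

[8] J. L. Hodges and E. L. Lehmann. Deficiency. *Ann. Math. Statist.*, 41, 1970.

[9] W. C. M. Kallenberg. Bahadur deficiency of likelihood ratio tests in exponential families. *J. Multivariate Anal.*, 11, 1981.

[10] A. Kipnis. Why constants matter in distribution testing: from uniformity to calibration. arXiv:2607.08378, 2026.

[11] E. L. Lehmann. Consistency and unbiasedness of certain nonparametric tests. *Ann. Math. Statist.*, 22, 1951.

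[12] E. L. Lehmann and J. P. Romano. *Testing Statistical Hypotheses*. Springer, 2005.

[13] L. H. Loomis and H. Whitney. An inequality related to the isoperimetric inequality. *Bull. Amer. Math. Soc.*, 55, 1949.

[14] C. L. Mallows. Non-null ranking models. *Biometrika*, 44, 1957.

[15] A. McCormack. The unbiasedness threshold. Preprint, 2025.

[16] G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM J. Comput.*, 46, 2017.

[17] X. Zhang. Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.

## A Proofs of Theorem 4.1 and Proposition 5.2

Throughout this appendix, $\bar p=1-p$.

**Upper bound.** Put $p=\delta$. Run a calibrated $\delta$-test $f$ on four disjoint samples. The outcomes $e_1,\dots,e_4$ are independent Bernoulli variables with mean $q=\beta_f(Q)$. If their sum is $j$, reject with probability $g_j$, where

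$$g_0=\frac{p(1-p+p^2)}{\bar p^3},\qquad g_1=0,\qquad g_2=\frac{1-2p}{3\bar p},\qquad g_3=g_4=1.$$

Since $p\le1/4$, we have $p<g_0\le16/27$ and $0<g_2<1$.

Let $B(q)$ be the power. At $q=p$, the rejection probabilities given $e_1=1$ and given $e_1=0$ are

$$3p\bar p^2g_2+3p^2\bar p+p^3=p,\qquad \bar p^3g_0+3p^2\bar p\,g_2+p^3=p.$$

Hence $B(p)=p$ and $B'(p)=0$. With $z=q/(1-q)$,

$$B(q)-p=(1-q)^4\sum_{j=0}^4\binom4j(g_j-p)z^j.$$

The coefficients change sign exactly twice, and the first and last are positive. By Descartes' rule of signs, the double root at $z=p/\bar p$ is the only positive root. So $B\ge p$ on $[0,1]$.

Replacing $g_0$ by $0$ lowers the power and makes it increasing in $q$. Thus, for $q\ge\bar p$,

$$1-B(q)\le p^4+4p^3\bar p+6p^2\bar p^2(1-g_2)=p^2(4-2p-p^2)\le p.$$

**Lower bounds.** Let $\mathcal R$ be all Bernoulli distributions, let $P={\rm Ber}(p)$ with $p\le1/4$, and let $\varepsilon=1-2p$. Then $\mathcal A_\varepsilon=\{{\rm Ber}(q):q>\bar p\}$. By continuity, a $\delta$-test has type II error at most $\delta$ at $q=\bar p$.

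We may assume that an unbiased test $g$ depends only on the number $j$ of ones, and we write $g_j$ for its values. By (1),

$$\mathbb E_P[g\mid X_1=1]=\delta.\tag{4}$$

For Theorem 4.1 take $p=\delta$, so that $n^*=1$. Consider an unbiased test on three samples and put $w_j=1-g_j$. Equation (4) reads $\bar p^2w_1+2p\bar pw_2+p^2w_3=\bar p$. Since $\bar p^2\ge2p^2$, the type II error at $q=\bar p$ is at least

$$3\bar pp^2w_1+3\bar p^2pw_2+\bar p^3w_3\ \ge\ 3\bar pp^2w_1+\tfrac32\bar p(\bar p-\bar p^2w_1)\ \ge\ \tfrac32p(1-p^2)>p.$$

The second inequality holds because the middle expression is decreasing in $w_1\le1$. So $n^u\ge4$.

For Proposition 5.2 write $n=2j-1$ and put $\delta=\mathbb P({\rm Bin}(n,p)\ge j)$. Every sufficiently small $\delta$ arises in this way, and the majority vote shows $n^*\le n$. As $p\to0$, we have $\delta\sim\frac12\binom{2j}jp^j$.

For an unbiased test on $n+2$ samples, (4) gives $g_{j+1}\binom{2j}jp^j\bar p^j\le\delta$. Hence $g_{j+1}\le\frac12+o(1)$. The type II error at $q=\bar p$ is then at least

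$$\Big(\frac12-o(1)\Big)\binom{2j+1}{j}p^j=(1-o(1))\,\frac{2j+1}{j+1}\,\delta>\delta.\qquad\blacksquare$$

## B Proof of Theorem 5.1

Choose $\mu_1<\lambda<\lambda'$ with $\rho\lambda'<\mu_2$. Put

$$\varepsilon=\frac\lambda n,\qquad \phi=\frac{\lambda'}{(m-1)n},\qquad N=\lfloor\rho n\rfloor,\qquad Q=\mathcal M_{\phi,\pi_0}.$$

Let $T$ be the total Kendall distance of $N$ samples from $\pi_0$. Exactly $m-1$ rankings are at distance one from $\pi_0$, so $Z(\phi)=1+\lambda'/n+O(n^{-2})$. Therefore

$$\mathbb P_Q(T\le1)=\frac{1+N(m-1)\phi}{Z(\phi)^N}\longrightarrow(1+\rho\lambda')e^{-\rho\lambda'}>\frac{\delta}{1-\delta}.$$

For all large $n$ we thus have

$$(1-\delta)(1-\varepsilon)^n<\delta,\qquad 1-1/Z(\phi)>\varepsilon,\qquad(1-\delta)\,\mathbb P_Q(T\le1)>\delta.\tag{5}$$

Fix such an $n$. Let $P=\mathcal M_{\phi_0,\pi_0}$ and let $\phi_0\to0$, so that $P(\pi_0)\to1$.

**A $\delta$-test on $n$ samples.** Reject if some sample differs from $\pi_0$. Otherwise reject with probability $c$, chosen so that the level is $\delta$. Then $c\to\delta$.

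Every $Q'\in\mathcal A_\varepsilon$ satisfies

$$\min\{P(\pi_0),Q'(\pi_0)\}\le1-d_{\rm TV}(P,Q')<1-\varepsilon.$$

For small $\phi_0$ this forces $Q'(\pi_0)<1-\varepsilon$. The type II error is then at most $(1-c)(1-\varepsilon)^n$, which is below $\delta$ for small $\phi_0$ by (5).

**No unbiased $\delta$-test on $N$ samples.** By sufficiency, we may assume that an unbiased test rejects with a probability $g_t$ that depends only on $T=t$. Equations (1) become

$$\sum_t(g_t-\delta)\,\mathbb P_P(T=t)=0,\qquad\sum_tt\,(g_t-\delta)\,\mathbb P_P(T=t)=0.$$

The sums are finite and $\mathbb P_P(T=t)=\Theta(\phi_0^t)$. The first equation gives $g_0=\delta+O(\phi_0)$ and the second gives $g_1=\delta+O(\phi_0)$, uniformly in $g$.

The type II error at $Q$ is therefore at least $(1-\delta-O(\phi_0))\,\mathbb P_Q(T\le1)$. For small $\phi_0$ this exceeds $\delta$, by (5). Finally, $d_{\rm TV}(P,Q)\to1-1/Z(\phi)>\varepsilon$, so $Q\in\mathcal A_\varepsilon$ for small $\phi_0$. $\blacksquare$

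## C Proofs of Lemma 5.4 and Theorem 5.3

**Lemma 5.4.** Put $s=r+2\le4$. Since $L\ge10\Lambda$, we have $\ell\ge L/(2\Lambda)$. The number of samples is

$$kb\le n+(b-1)+sb=n+s+(s+1)(b-1)\le n+s+\frac{5n}{\ell}\le n+s+\frac{10n\Lambda}{L}.$$

Also $s+1\le k\le\ell+4\le L/\Lambda\le L$, and so

$$\delta^{1/k}\le e^{-\Lambda}\le\frac1{8Dk^4}.\tag{6}$$

We apply Fact 3.2 to the blocks together with their seeds.

*Part 1.* Let $Q\in\mathcal A$, and let $A_j$ be the event that $f_S=0$ for some $S\ni j$. This event does not depend on block $j$, and its probability is at most $k^{s-1}\delta$. The algorithm accepts exactly when all the $A_j$ occur. By Fact 3.2 and (6), this has probability at most

$$(k^{s-1}\delta)^{k/(k-1)}\le k^s\delta^{1+1/k}\le\delta/8.$$

*Part 2.* Let $I$ be the set of fixed blocks. For each $j\in[k]$, choose $J\supseteq I\cup\{j\}$ with $|J|=s-1$. If $j$ causes rejection, then $f_{J\cup\{i\}}=1$ for every $i\notin J$.

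These events involve only the $k-s+1\ge2$ blocks outside $J$, all of which are drawn from $P$. The event indexed by $i$ does not depend on block $i$, and it has probability at most $\delta$. By Fact 3.2, they all occur with probability at most

$$\delta^{(k-s+1)/(k-s)}\le\delta^{1+1/k}.$$

A union bound over $j$ and (6) give $k\delta^{1+1/k}\le\zeta$. $\blacksquare$

**Formula (3) defines a $\delta$-test.** Let $r\ge1$ and $L\ge10\Lambda$. By part 2, each $h_i$ and $\beta_h(P)$ lie in $[0,\zeta]$. Hence $|\hat h|\le k\zeta\le\delta/8$, and

$$\frac{3\delta}4\le g-\Big(1-\frac{5\delta}4\Big)h\le\frac{5\delta}4.$$

It follows that $0\le g\le1$ and $1-g\le\delta/2+(1-h)$. By part 1, $\beta_g\ge1-\delta$ on $\mathcal A$. Finally $\mathbb E_P[h-\hat h\mid Y_i]=0$ for each $i$, so $\beta_g(P)=\delta$.

**Theorem 5.3.** Take $D=1$. If $L<10\Lambda$, the claimed bound exceeds $4n^*$, and Theorem 4.1 applies.

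Otherwise apply Algorithm 1 with $r=1$ to an optimal test, and use (3) with $\kappa=0$. Then $\mathbb E_P[g\mid Y_i]=\delta$ for all $i$. Since $T$ is a sum of functions of single blocks, $g$ satisfies (1). By Fact 3.1, the UMPU test on the same $kb$ samples is at least as powerful as $g$. It is therefore a $\delta$-test. $\blacksquare$

## D Proofs of Theorem 6.2 and Lemma 6.1

**Theorem 6.2.** As before, we may assume $L\ge10\Lambda$. Apply Algorithm 1 with $r=2$ to an optimal test, and use (3) with the kernel given by detectability. By Appendix C, only unbiasedness remains to be checked.

Fix $Q\in\mathcal R$. Let $\Delta_+$ and $\Delta_-$ be the positive and negative parts of $Q^b-P^b$. Each has mass $t=d_{\rm TV}(Q^b,P^b)$. For block values $y_1,\dots,y_k$, write

$$p_i=P^b(y_i),\qquad u_i=\Delta_+(y_i),\qquad v_i=\Delta_-(y_i)\le p_i.$$

Dropping nonnegative terms gives

$$\prod_i(p_i-v_i+u_i)\ge\prod_i(p_i-v_i)+\sum_iu_i\prod_{j\ne i}(p_j-v_j).$$

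To each product on the right, apply the union bound $\prod_j(p_j-v_j)\ge\prod_jp_j-\sum_jv_j\prod_{l\ne j}p_l$. We obtain

$$\prod_iQ^b(y_i)\ge\prod_ip_i+\sum_i(u_i-v_i)\prod_{j\ne i}p_j-\sum_{i\ne j}u_iv_j\prod_{l\ne i,j}p_l.$$

Multiply by $h(y_1,\dots,y_k)\ge0$ and sum over all block values. The first two terms on the right give exactly $\mathbb E_Q\hat h$. By Lemma 5.4 with two fixed blocks, each ordered pair $(i,j)$ in the last term contributes at most $\zeta t^2$. Hence

$$\mathbb E_Q[h-\hat h]\ge-k^2\zeta t^2=-\frac{\delta t^2}{8Dk}.$$

Substituting in (3) yields

$$\beta_g(Q)\ge\delta+\frac{\delta t^2}{8D}\Big(1-\frac1k\Big)\ge\delta.\qquad\blacksquare$$

**Lemma 6.1.** We use a standard property of rank statistics. Let $\nu,\nu'$ be finitely supported distributions on $\mathbb R$ with monotone likelihood ratio. That is, $\nu(x)\nu'(y)-\nu(y)\nu'(x)$ has the same weak sign for all $x<y$. Define the *rank score*

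$$v(y)=\nu\big((-\infty,y)\big)-\nu\big((y,\infty)\big)\in[-1,1].$$

Then $\mathbb E_\nu v=0$, and $\mathbb E_{\nu'}v=\sum_{x<y}[\nu(x)\nu'(y)-\nu(y)\nu'(x)]$ has that common sign. With $A=\{\nu'>\nu\}$,

$$|\mathbb E_{\nu'}v|\ge\sum_{x\notin A,\ y\in A}[\nu(x)\nu'(y)-\nu(y)\nu'(x)]=\nu'(A)-\nu(A)=d_{\rm TV}(\nu,\nu').\tag{7}$$

Below, $t=d_{\rm TV}(Q^b,P^b)$.

*Part 1.* Let $C_1,\dots,C_K$ be the symbol counts of a block, and let $B_x=b-\sum_{y<x}C_y$. Under $P$, given the earlier counts, $C_x$ has law ${\rm Bin}(B_x,p_x)$, where $p_x=P(x)/P(\{x,\dots,K\})$ and $0/0=0$. Define $q_x$ likewise from $Q$.

The counts are sufficient. Replacing their conditional laws one at a time gives

$$t\le\sum_x\mathbb E_Q\,d_{\rm TV}\big({\rm Bin}(B_x,q_x),{\rm Bin}(B_x,p_x)\big).$$

Let $v_x$ be the rank score of $C_x$ relative to ${\rm Bin}(B_x,p_x)$, so that $\mathbb E_Pv_x=0$. Under $Q$, its conditional mean has the weak sign of $q_x-p_x$, whatever $B_x$ is. Therefore (7) gives $t\le\sum_x|\mathbb E_Qv_x|$.

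Take $\kappa=\frac1K\sum_xv_x(Y_1)v_x(Y_2)$. By Cauchy–Schwarz,

$$\mathbb E_Q\kappa=\frac1K\sum_x(\mathbb E_Qv_x)^2\ge\frac{t^2}{K^2}.$$

*Part 2.* Let $P=\mathcal M_{\phi_0,\pi_0}$, with the items labelled so that $\pi_0$ is the identity. Define $m$ statistics of a block, each a rank score relative to the law under $P$:

- $v_0$ is the score of the total Kendall distance from $\pi_0$;
- for $1\le i<m$, $v_i$ is the score of the number of rankings that put $i+1$ before $i$.

Take $\kappa=\frac1m\sum_{i=0}^{m-1}v_i(Y_1)v_i(Y_2)$. It suffices to find, for each $Q=\mathcal M_{\phi,\pi}$, an index $i$ with $t\le5m^2|\mathbb E_Qv_i|$. If $\pi=\pi_0$, then $i=0$ works, by sufficiency and (7).

Suppose $\pi\ne\pi_0$, and choose $i$ such that $\pi$ puts $i+1$ before $i$. Let

$$\tau=\frac{1-\phi}{1+\phi},\qquad \tau_0=\frac{1-\phi_0}{1+\phi_0},\qquad \tau_*=\max\{\tau,\tau_0\}.$$

Exchanging two items that are inverted relative to the central ranking lowers the Kendall distance by at least one. It lowers it by exactly one if they are adjacent in the central ranking. So the probability that $i+1$ precedes $i$ equals $(1-\tau_0)/2$ under $P$, and is at least $(1+\tau)/2$ under $Q$.

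The distance between two binomial laws grows as their parameters move apart. By (7),

$$|\mathbb E_Qv_i|\ge\omega(\tau_*),\qquad\text{where }\ \omega(u)=d_{\rm TV}\big({\rm Bin}(b,\tfrac{1+u}2),{\rm Bin}(b,\tfrac12)\big).$$

We claim that $\omega(u)\ge\frac15\min\{1,u\sqrt b\}$. By monotonicity, assume $u\le x:=1/\sqrt b$. For a sum $W$ of $b$ independent signs with mean $u$,

$$\mathbb E\sin(xW)={\rm Im}\,(\cos x+\mathrm iu\sin x)^b.$$

This complex number has modulus at least $(1-\frac1{2b})^b\ge\frac12$. Its argument $b\arctan(u\tan x)$ lies between $u\sqrt b$ and $\tan1$, and the sine is increasing on $[0,\tan1]$. So the expectation is at least $\frac12\sin(u\sqrt b)\ge\frac25u\sqrt b$. It is zero for mean-zero signs, and $|\sin|\le1$, which proves the claim.

It remains to bound $t$. Let $U$ be uniform on $S_m$. Since $0\le d_K\le\binom m2$, Hoeffding's lemma gives

$$D_{\rm KL}(U\|Q)\le\tfrac18\tbinom m2^2\log^2(1/\phi).$$

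For $\tau\le1/2$ we have $\log(1/\phi)\le4\tau$, and Pinsker's inequality yields

$$d_{\rm TV}(U^b,Q^b)\le\frac{m^2}2\min\{1,\tau\sqrt b\}.$$

For $\tau>1/2$ this bound is trivial. The same bound holds for $P$ with $\tau_0$. By the triangle inequality,

$$t\le m^2\min\{1,\tau_*\sqrt b\}\le5m^2|\mathbb E_Qv_i|.\qquad\blacksquare$$

## E Proof of Theorem 6.3

**Part 1.** Take $D=1$. If $L<10\Lambda$, use Theorem 4.1. Otherwise, Lemma 5.4 with $r=0$ gives a test with level at most $\delta$ and type II error at most $\delta/2$. Calibrate it and apply (2).

**Part 2.** We spend most of the data on finding a set of blocks that is rare under $P$ but not under $Q$. We then apply (2) to a few fresh blocks.

*Parameters.* Let $\tau=\min\{\eta,1\}/4$. Choose $w$ with $(1-\tau)^w\le\delta/4$. Since $(1+2\tau)(1-\tau)>1$, we can choose $l$ so large that $l'=\lceil(1+2\tau)l\rceil$ satisfies

$$l'+2w\le(1+4\tau)l,\qquad\mathbb P\big({\rm Bin}(l',1-\tau)<l\big)\le\delta/4.$$

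Finally, choose $\delta'<1/4$ so small that $R=(4\delta')^{-1/l}$ satisfies

$$wl/R\le\delta,\qquad2\delta'(1-\tau)^{-l}\le\delta/4.$$

These choices depend only on $\delta$ and $\eta$.

*The test.* Let $f$ be a $\delta'$-test on $n=n^*(\delta')$ samples. Regard it as a function of $l$ blocks of size $b=\lceil n/l\rceil$. For a list $V$ of at most $l$ blocks, let $M(V)$ be the expectation of $f+\delta'$ when $V$ is completed by blocks drawn from $P$. For $|V|<l$, put

$$F(V)=\{y:M(V,y)>R\,M(V)\}.$$

By Markov's inequality, $P^b(F(V))\le1/R$.

Start with an empty list and scan $l'$ blocks. Append the current block if it is not in $F(V)$, and stop when $|V|=l$. Let $F^*$ be the union of the sets $F(V)$ over all prefixes of the final list with length less than $l$. Then $P^b(F^*)\le l/R$.

Given $F^*$, consider the test that draws $w$ fresh blocks and rejects if one of them lies in $F^*$. Its level is at most $wl/R\le\delta$. Calibrate it and apply (2).

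Conditionally on the scanned blocks, the power is at least $\delta$ under every distribution, and it equals $\delta$ under $P$. So the test is unbiased. It uses $(l'+2w)b\le(1+\eta)(n+l)$ samples.

*Power.* Let $Q\in\mathcal A$. Call a list *light* if each of its prefixes $V$ of length less than $l$ has $Q^b(F(V))<\tau$. We bound the probability that the final list is light.

While the list is light and incomplete, each block is appended with conditional probability at least $1-\tau$. By comparison with a binomial variable, the final list is light and incomplete with probability at most $\delta/4$.

Now let $V=(y_1,\dots,y_l)$ be a light complete list. Summing over the numbers of skipped blocks, the scan ends with $V$ with probability at most $(1-\tau)^{-l}\prod_jQ^b(y_j)$. Every complete list that the scan can produce satisfies

$$f(V)\le M(V)\le R^lM(\emptyset)\le2\delta'R^l=\tfrac12.$$

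By Markov's inequality, $\{f\le1/2\}$ has $Q^{bl}$-probability at most $2\delta'$. So the final list is light and complete with probability at most $2\delta'(1-\tau)^{-l}\le\delta/4$.

Hence $Q^b(F^*)\ge\tau$ with probability at least $1-\delta/2$. In that case, each of the two groups of fresh blocks misses $F^*$ with probability at most $\delta/4$. When neither group misses, (2) rejects. The type II error is therefore at most $\delta$. $\blacksquare$
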